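# The Minimal Path Length for Co-coercive Equations and a Halpern Iteration That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for monotone inclusions are usually compared by how often they evaluate the operator. We ask how far they must travel. Let $G$ be $\frac1L$-co-coercive, with a zero within distance $D$ of the initial point. We show that the least total distance that the evaluation points must cover, in the worst case, to reach $\|G(z)\|\le\epsilon$ is
$$D\sqrt{\tfrac12\ln(LD/\epsilon)}+o(D)\qquad\text{as } LD/\epsilon\to\infty .$$
The lower bound holds for all randomized algorithms, with no limit on the number of evaluations, and already for gradients of smooth convex functions in polylogarithmic dimension. The classical Halpern iteration can travel $\frac12D\ln(LD/\epsilon)-O(D)$. With different anchoring weights it attains the minimal length using $(1+o(1))LD/\epsilon$ evaluations, which is also asymptotically optimal for deterministic methods. We extend the bounds to inexact evaluations and to monotone Lipschitz inclusions, and apply them to Wasserstein distributionally robust optimization.

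## 1 Introduction

Let $\mathbb Z$ be a finite dimensional Euclidean space. We consider the problem
$$\text{find } z\in\mathbb Z \text{ such that } G(z)=0, \tag{1}$$
where $G$ is $\frac1L$-co-coercive. This covers smooth convex minimization, fixed points of nonexpansive maps and, through resolvents, maximal monotone inclusions. We assume that a solution $z^*$ satisfies $\|z^0-z^*\|\le D$. For a target residual $\epsilon$, we write $\kappa:=LD/\epsilon$.

The Halpern iteration [2] for (1) is
$$z^{k+1}=\beta_kz^0+(1-\beta_k)z^k-\eta_kG(z^k),\qquad k\ge0. \tag{HI}$$
With suitable parameters its residual is $O(k^{-1})$ [3,4,5]. This cannot be improved: in high dimension, every deterministic method needs at least $\kappa-1$ evaluations in the worst case [6].

Liang, Xu, Toh and Zhu [1] prove the $O(k^{-1})$ rate under weak inexactness conditions. As a byproduct they obtain $\|z^{k+1}-z^k\|=O(k^{-1})$, and their sample complexity bounds depend on this estimate. The reason is that each recursive step of the PAGE estimator [7,8], with batch size $N_k$, adds $L_0^2\|z^k-z^{k-1}\|^2/N_k$ to the variance bound. Here $L_0$ is the Lipschitz constant of the components. By the Cauchy–Schwarz inequality, keeping the sum of these terms below $\sigma^2$ requires
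$$\sum_kN_k\ge\frac{L_0^2}{\sigma^2}\Big(\sum_k\|z^k-z^{k-1}\|\Big)^2 .$$
The length of the trajectory is thus a computational resource. It is also the relevant cost whenever evaluating $G$ requires moving a system to the state $z$. Summing the estimate of [1] gives a length of $O(D\ln\kappa)$, whereas a method that knew $z^*$ would travel at most $D$. This suggests our question: *what is the least length with which (1) can be solved?*

Earlier work on path lengths concerns particular methods. Steepest descent curves of convex functions have length bounded in terms of the dimension [9]. Gupta, Balakrishnan and Ramdas [10] show that gradient descent travels $O(D\sqrt Q)$ on strongly convex functions with condition number $Q$, and that its worst case on quadratics in high dimension is $\Theta(D\sqrt{\ln Q})$. For several momentum methods, $\sum_kk\|z^{k+1}-z^k\|^2$ is known to be finite [11,12]. By the Cauchy–Schwarz inequality, a length of order $\sqrt{\ln k}$ after $k$ steps is therefore implicit in those works.

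None of these results excludes an algorithm of length $O(D)$. In fact, no quadratic example can do so, because an affine $G$ can be identified from evaluations arbitrarily close to $z^0$.

Lower bounds on movement that hold for all algorithms are known in convex body chasing, starting with the hypercube example of Friedman and Linial [13]. See [14,15] for nested bodies, and [16] for a use of movement bounds in convex optimization. In chasing, the algorithm is ordered to visit each set, and the bounds are in terms of the dimension and the number of requests. In (1) the algorithm may explore as it likes, and we seek the dependence on the accuracy.

| Work | Method | Evaluations | Worst-case length divided by $D$ |
|---|---|---|---|
| Prop. 3.1 | $z^{k+1}=z^k-G(z^k)/L$ | | $\ge\kappa/4$ |
| [1], Prop. 3.1 | (HI), $\beta_k=\frac1{k+2}$ | $O(\kappa)$ | $\Theta(\ln\kappa)$ |
| [12] | fast Krasnosel'skiĭ–Mann | $O(\kappa)$ | $O(\sqrt{\ln\kappa})$, implicit |
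| Cor. 3.2 | (HI), new weights | $(1+o(1))\kappa$ | $\le\sqrt{\frac12\ln\kappa}+o(1)$ |
| Thm. 4.1 | every algorithm | unlimited | $\ge\sqrt{\frac12\ln\kappa}-o(1)$ |

*Table 1. Distance travelled before reaching $\|G(z)\|\le\epsilon$.*

Our main contribution is the last two rows of Table 1. They determine the minimal length up to an additive $o(D)$, and show that attaining it costs asymptotically no extra evaluations. To our knowledge, no unbounded lower bound valid for all algorithms was known for (1). We also determine the minimal length for strongly monotone problems and, up to a factor $\sqrt{\ln d}$, for deterministic methods in each dimension $d$. The upper bounds persist under the tolerances of [1] and extend to monotone Lipschitz inclusions.

Section 2 fixes the model. Sections 3 and 4 give the upper and lower bounds. Section 5 treats inexact evaluations and monotone mappings, and Section 6 treats distributionally robust optimization. Section 7 concludes. The technical lemmas and longer proofs are in the appendices.

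## 2 Notation and Definitions

For a sequence $\{v^k\}$ we write $\Delta v^k:=v^k-v^{k-1}$. The closed ball with center $z$ and radius $r$ is $B(z,r)$.

**Monotonicity and co-coerciveness.** A mapping $G$ is $\frac1L$-co-coercive if
$$\langle G(z)-G(z'),z-z'\rangle\ge\tfrac1L\|G(z)-G(z')\|^2\qquad\text{for all } z,z'.$$
It is monotone if the left side is nonnegative, and $\mu$-strongly monotone if the left side is at least $\mu\|z-z'\|^2$. The gradient of an $L$-smooth convex function is $\frac1L$-co-coercive [17]. The resolvent of a maximal monotone operator $E$ is $J_E:=(I+E)^{-1}$.

**Moreau envelopes.** For convex $\phi:\mathbb Z\to\mathbb R$, the function $f(z):=\min_x\{\phi(x)+\frac L2\|x-z\|^2\}$ is convex and $L$-smooth. The minimizer $x$ is unique, and $\nabla f(z)=L(z-x)\in\partial\phi(x)$ [17].

**Algorithms.** An algorithm knows $L,D,\epsilon$ and starts at $z^0$. At $z^k$ it receives $G(z^k)$, and then it either stops or chooses any point $z^{k+1}$. Its decisions are measurable functions of the replies so far and of a random seed. Its output is its last point $z^K$, which need not be evaluated. We call $z$ an $\epsilon$-solution if $\|G(z)\|\le\epsilon$.

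**Path length.** We set $\mathrm{Len}_K:=\sum_{k=1}^K\|\Delta z^k\|$. Let $\mathsf M(\kappa)$ be the infimum of the numbers $M$ with the following property. In every dimension there is an algorithm that, for every admissible $G$, stops almost surely at an $\epsilon$-solution and has expected length at most $MD$. By scaling, this quantity depends only on $\kappa$.

## 3 A Halpern iteration with a short path

We first show that two standard schemes take long detours, even in the plane. The proof is in Appendix B.1.

**Proposition 3.1.** *Let $\kappa\ge12$. For each scheme below, there is an affine instance of (1) in $\mathbb R^2$ on which it travels the stated distance before reaching an $\epsilon$-solution.*

1. *The iteration $z^{k+1}=z^k-G(z^k)/L$ travels at least $D\kappa/4$.*
2. *The iteration (HI) with $\beta_k=1/(k+2)$ and $\eta_k=(1-\beta_k)/L$ travels at least $D(\frac12\ln\kappa-O(1))$.*

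In the second example the iterates oscillate around the solution. The remedy is to release the anchor more slowly. Given numbers $0<s_1\le s_2\le\dots<1$, put $\lambda_0:=0$ and
$$\lambda_k:=s_1+\dots+s_k,\qquad\beta_k:=\frac1{1+\lambda_{k+1}},\qquad H_K:=\sum_{k=1}^K\frac{s_k}{(1-s_k)(1+2\lambda_k)}. \tag{2}$$
The classical weights correspond to the limiting case $s_k\equiv1$. Comparison with an integral gives
$$\sum_{k=1}^K\frac{s_k}{1+2\lambda_k}\le\frac12\ln(1+2\lambda_K). \tag{3}$$

The next theorem is proved in Appendix B.2. Both of its bounds come from one inequality, which refines the potential function arguments of [4,5]. For general anchoring weights in continuous time, see [18].

**Theorem 3.1.** *Let $\{z^k\}$ be generated by (HI) with the weights (2) and $\eta_k=2(1-\beta_k)/L$. Then, for all $K\ge1$,*
$$\|G(z^K)\|\le\frac{LD}{1+\lambda_K},\qquad\mathrm{Len}_K\le D\sqrt{H_K}.$$

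Constant increments $s_k=1/a$ give a method that needs no target accuracy. The following bounds are immediate from (3).

**Corollary 3.1.** *Let $a>1$ and $\beta_k=a/(k+1+a)$ in Theorem 3.1. Then*
$$\|G(z^K)\|\le\frac{aLD}{K+a},\qquad H_K\le\frac{a}{2(a-1)}\ln\Big(1+\frac{2K}a\Big). \tag{4}$$

For $a=2$ these are, up to a shift of the index, the weights of [3], and $\mathrm{Len}_K\le D\sqrt{\ln(K+1)}$. In (4), the best residual constant requires $a\to1$ and the best length constant requires $a\to\infty$. Increasing increments remove this conflict, because most of the length bound accrues while $\lambda_k\ll\kappa$, when few evaluations have been spent. See Appendix B.3 for the proof.

**Corollary 3.2.** *Let $\kappa>1$ and $\delta>0$. In Theorem 3.1, choose*
$$s_{k+1}:=\Big(1+\delta\sqrt{\kappa/(1+\lambda_k)}\Big)^{-1},$$
*and stop at the first $K$ with $1+\lambda_K\ge\kappa$. Then $z^K$ is an $\epsilon$-solution, and*
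$$K\le(1+2\delta)\kappa,\qquad\mathrm{Len}_K\le D\sqrt{\tfrac12\ln(1+2\kappa)+2/\delta}.$$

Taking $\delta=1/\ln\ln\kappa$ gives the fourth row of Table 1.

## 4 A lower bound for all algorithms

We now show that extra evaluations, function values and randomization cannot shorten the path.

**Theorem 4.1.** *Let $\Lambda\ge14$ be an integer with $\Lambda^4e^\Lambda<\kappa$, and let $d\ge\Lambda^{15}+\Lambda^2$. For every randomized algorithm that receives both values and gradients, there is an $L$-smooth convex function $f$ on $\mathbb R^d$, with a minimizer in $B(z^0,D)$, for which the following event has probability at most $1/\Lambda$: the algorithm stops at a point $z^K$ with $\|\nabla f(z^K)\|\le\epsilon$ or $f(z^K)-\min f\le\epsilon D$, and*
$$\mathrm{Len}_K<D\sqrt{\Lambda/2}\,\Big(1-\frac{13}\Lambda\Big).$$

The proof is in Appendix B.4. The instance is a locally smoothed maximum of affine functions, as in [19], with randomly hidden directions, as in [20]. Forcing moves in successive orthogonal directions goes back to [13].

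Two further ingredients are needed. First, the slopes decay geometrically with a ratio close to one. A new direction is then revealed only after the algorithm has advanced in many earlier directions, and a dual certificate computes the least cost of doing so. Second, the chance of finding a hidden direction is bounded by the *length* of the search. No union bound over evaluations is taken, so their number is unrestricted.

Combining Sections 3 and 4 answers our question.

**Corollary 4.1.** *For $\kappa\ge e^{30}$,*
$$\tfrac12\ln\kappa-2\ln\ln\kappa-15\ \le\ \mathsf M(\kappa)^2\ \le\ \tfrac12\ln\kappa+3.$$
*In particular, $\mathsf M(\kappa)=\sqrt{\frac12\ln\kappa}+o(1)$.*

Indeed, the upper bound is Corollary 3.2 with $\delta=1$. For the lower bound, take $\Lambda=\lfloor\ln\kappa-4\ln\ln\kappa\rfloor$. Theorem 4.1 gives $\mathsf M(\kappa)\ge\sqrt{\Lambda/2}\,(1-14/\Lambda)$, and hence $\mathsf M(\kappa)^2\ge\Lambda/2-14$.

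Under strong monotonicity, the whole infinite trajectory can have finite length. The next result is proved in Appendix B.5.

**Corollary 4.2.** *Suppose that $G$ is also $\mu$-strongly monotone, with $\mu$ known, and let $Q:=L/\mu\to\infty$. Among algorithms whose iterates converge to $z^*$ almost surely, the least worst-case expected total length, over all dimensions, is $D\sqrt{\frac12\ln Q}+o(D)$. The same holds for gradients of $L$-smooth, $\mu$-strongly convex functions.*

In low dimension the length stays bounded as $\epsilon\to0$. The next result is proved in Appendix B.6.

**Proposition 4.1.** *There are absolute constants $c,C>0$ such that, for $\kappa>16$ and $d\ge1$, the least worst-case length of a deterministic algorithm for (1) in $\mathbb R^d$ lies between*
$$cD\sqrt{\min\{d,\ \ln\kappa\}}\qquad\text{and}\qquad CD\sqrt{\min\{d\ln(1+d),\ \ln\kappa\}}.$$

The factor $\ln(1+d)$ comes only from the chasing bound of [14]. Any better bound for chasing nested bodies (see [15]) can be substituted for it.

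## 5 Inexact evaluations and monotone Lipschitz mappings

The inexact iteration of [1] is
$$\|G(z^k)-\tilde z^k\|\le\gamma_k,\qquad z^{k+1}=\beta_kz^0+(1-\beta_k)z^k-\eta_k\tilde z^k. \tag{iHI}$$
Its residual is controlled there by $B_K^2:=\sum_{i=0}^{K-1}(i+1)^2\gamma_i^2$. The same quantity controls its length, as we prove in Appendix B.7.

**Theorem 5.1.** *Let $a>1$, $\beta_k=a/(k+1+a)$ and $\eta_k=(1-\beta_k)/L$ in (iHI). Put $D_K^2:=D^2+19B_K^2/(aL^2)$. Then, with $H_K$ as in (4),*
$$\|G(z^K)\|\le\frac{2aLD_K}{K+a},\qquad\mathrm{Len}_K\le D_K\sqrt{H_K}+\frac{4B_K}L.$$

Thus the condition $\sum_k(k+1)^2\gamma_k^2<\infty$ of [1] gives residual $O(K^{-1})$ and length $O(\sqrt{\ln K})$. The theorem holds for each realization of the errors. If only $\mathbb E\|G(z^k)-\tilde z^k\|^2\le\gamma_k^2$ is known, both bounds therefore hold in root mean square.

We next drop co-coerciveness. Consider
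$$0\in E(z)+F(z), \tag{5}$$
where $E$ is maximal monotone, $F:\mathbb Z\to\mathbb Z$ is monotone and $L$-Lipschitz, and a solution $z^*$ lies in $B(z^0,D)$. We use an anchored variant of Tseng's splitting [21], in the spirit of [22,23]. With $\alpha:=1/(13L)$, $v^0:=z^0$ and $g^{-1}:=0$, it reads
$$\begin{aligned}\hat z^k&=v^k-\alpha g^{k-1}, &\bar z^k&=J_{\alpha E}\big(v^k-\alpha F(\hat z^k)\big),\\ g^k&=\tfrac1\alpha(v^k-\bar z^k)+F(\bar z^k)-F(\hat z^k),\qquad &v^{k+1}&=\beta_kz^0+(1-\beta_k)(v^k-\alpha g^k).\end{aligned} \tag{6}$$
By the definition of the resolvent, $g^k\in(E+F)(\bar z^k)$. The following theorem is proved in Appendix B.8.

**Theorem 5.2.** *Let $a>1$, $\beta_k=a/(k+1+a)$ and $K\ge a$ in (6). Then $\|g^K\|\le28aLD/(K+a)$. The path $z^0=\hat z^0,\bar z^0,\hat z^1,\bar z^1,\dots,\bar z^K$, which passes through all points where $F$ is evaluated, has length at most*
$$2D+D\sqrt{\Big(1+\frac1{5a}\Big)(H_K+3a)}.$$

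Take $K=\lceil28a\kappa\rceil$. The choice $a=2$ gives $O(\kappa)$ evaluations and length $O(D\sqrt{\ln\kappa})$. The choice $a=\sqrt{\ln\kappa}$ gives length $D\sqrt{\frac12\ln\kappa}+O(D)$. Since Theorem 4.1 applies with $E=0$, this is the minimal length for (5) up to $O(D)$.

## 6 Data-driven Wasserstein distributionally robust optimization

Let $\ell:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be convex-concave and $L_0$-smooth. Let $\mathcal X$ be convex and compact, and let $\Xi$ be a closed convex set containing the data $\hat\xi_1,\dots,\hat\xi_N$. As in [1, Section 5.2], which relies on [24], we write the 2-Wasserstein robust problem with radius $\theta$ as
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\frac1N\sum_{i=1}^N\ell(x,\xi_i),\qquad\mathcal Y:=\Big\{y=(\xi_i)_i\in\Xi^N:\ \frac1N\sum_{i=1}^N\|\xi_i-\hat\xi_i\|^2\le\theta^2\Big\}. \tag{7}$$
The experiments in [1] display the trajectories along which the samples move toward the worst case. Our results bound the total transport along such trajectories.

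Equip the space of pairs $z=(x,y)$ with the Euclidean norm $\|z\|^2:=\|x\|^2+\frac1N\sum_i\|\xi_i\|^2$. Then (7) has the form (5), where $E$ is the normal cone of $\mathcal X\times\mathcal Y$ and
$$F(z):=\Big(\frac1N\sum_i\nabla_x\ell(x,\xi_i),\ \big(-\nabla_\xi\ell(x,\xi_i)\big)_i\Big).$$
Averaging over $i$ shows that $F$ is monotone, and Jensen's inequality shows that it is $L_0$-Lipschitz. The saddle mapping is treated as co-coercive in [1], but this can fail, as $\ell(x,\xi)=x\xi$ shows. We therefore use Theorem 5.2.

**Corollary 6.1.** *Let $x^0\in\mathcal X$, $z^0=(x^0,\hat\xi_1,\dots,\hat\xi_N)$, $D^2=\operatorname{diam}(\mathcal X)^2+\theta^2$ and $\kappa=L_0D/\epsilon\ge2$. Run (6) with $L=L_0$, $a=2$ and $K=\lceil56\kappa\rceil$. Let $\bar x^k$ be the decision in $\bar z^k$, and let $\nu_k$ be the empirical distribution of its samples. Then $\bar z^K$ has duality gap at most $2D\epsilon$ in (7), and*
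$$\sum_{k=1}^K\Big(\|\Delta\bar x^k\|^2+W_2^2(\nu_k,\nu_{k-1})\Big)^{1/2}=O\big(D\sqrt{\ln\kappa}\big),$$
*where $W_2$ is the 2-Wasserstein distance and the implied constant is absolute.*

To see this, note that the gap is at most $\|g^K\|\operatorname{diam}(\mathcal X\times\mathcal Y)$ by convexity and concavity. Coupling the samples by their indices bounds the $k$-th summand by $\|\Delta\bar z^k\|$.

## 7 Conclusions

The distance needed to solve a co-coercive equation is $D\sqrt{\frac12\ln(LD/\epsilon)}+o(D)$. A Halpern iteration attains it with an asymptotically optimal number of evaluations. The same leading term governs smooth convex minimization and monotone Lipschitz inclusions, although these classes have different evaluation complexities. We have not determined the coefficient of $\ln\ln\kappa$ in $\mathsf M(\kappa)^2$. We also do not know whether both sharp constants can be attained at every iteration without knowing $\kappa$.

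## Appendix A Technical lemmas and proofs

In both appendices we translate so that $z^0=0$. With the notation (2), put
$$t_k:=\frac{\lambda_k}{1+\lambda_k},\qquad w_k:=\frac{(1-s_k)(1+2\lambda_k)}{s_k}.$$
Thus $1-\beta_k=t_{k+1}$ and $H_K=\sum_{k=1}^K1/w_k$.

The first lemma is purely algebraic. The numbers $\chi_k$ and $\chi_*$ in it measure violations of nonexpansiveness.

**Lemma A.1.** *Let $K\ge1$, and let $R^0,\dots,R^K$ and $z^*$ be any vectors. Let $v^0=0$ and $v^{k+1}=t_{k+1}(v^k-R^k)$. Define*
$$\chi_k:=\|\Delta R^k\|^2-2\langle\Delta R^k,\Delta v^k\rangle,\qquad\chi_*:=\|R^K\|^2-2\langle R^K,v^K-z^*\rangle.$$
*Put $c_k:=\lambda_k\lambda_{k+1}/s_{k+1}$ for $k<K$, and $c_K:=\lambda_K(1+\lambda_K)$. Then*
$$\sum_{k=1}^Kw_k\|\Delta v^k\|^2+\|(1+\lambda_K)R^K+z^*\|^2\le\|z^*\|^2+\sum_{k=1}^Kc_k\chi_k+(1+\lambda_K)\chi_*. \tag{8}$$

*Proof.* The statement does not involve $s_{K+1}$, so we reset $s_{K+1}:=1$ and define $\lambda_{K+1}$, $t_{K+1}$ and $v^{K+1}$ accordingly. The formula $c_k=\lambda_k\lambda_{k+1}/s_{k+1}$ then holds for $k=K$ too. Put
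$$p^k:=v^k-R^k,\qquad b_k:=\frac1{t_k-t_{k-1}}=\frac{(1+\lambda_{k-1})(1+\lambda_k)}{s_k}.$$
Then $\|\Delta p^k\|^2=\|\Delta v^k\|^2+\chi_k$ and $t_kt_{k+1}b_{k+1}=c_k$. Apply the identity
$$\|t'p'-tp\|^2=tt'\|p'-p\|^2+(t'-t)\big(t'\|p'\|^2-t\|p\|^2\big)$$
to $\Delta v^{k+1}=t_{k+1}p^k-t_kp^{k-1}$. For $1\le k\le K$, it gives
$$b_{k+1}\|\Delta v^{k+1}\|^2=c_k\big(\|\Delta v^k\|^2+\chi_k\big)+t_{k+1}\|p^k\|^2-t_k\|p^{k-1}\|^2.$$
Also $b_1\|\Delta v^1\|^2=t_1\|p^0\|^2$. Adding these equalities yields
$$\sum_{k=1}^K(b_k-c_k)\|\Delta v^k\|^2+\Big[b_{K+1}\|\Delta v^{K+1}\|^2-t_{K+1}\|p^K\|^2\Big]=\sum_{k=1}^Kc_k\chi_k.$$
Since $s_{k+1}\ge s_k$,
$$b_k-c_k=\frac{(1+\lambda_k)^2}{s_k}-\frac{\lambda_k^2}{s_{k+1}}-(1+2\lambda_k)\ge w_k.$$

It remains to evaluate the bracket. Let $\bar\lambda:=1+\lambda_K=\lambda_{K+1}$. Then $b_{K+1}=\bar\lambda(1+\bar\lambda)$ and $\Delta v^{K+1}=-(v^K+\bar\lambda R^K)/(1+\bar\lambda)$. Hence the bracket equals
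$$\begin{aligned}\frac{\bar\lambda}{1+\bar\lambda}\big(\|v^K+\bar\lambda R^K\|^2-\|v^K-R^K\|^2\big)&=\bar\lambda(\bar\lambda-1)\|R^K\|^2+2\bar\lambda\langle R^K,v^K\rangle\\&=\|\bar\lambda R^K+z^*\|^2-\|z^*\|^2-\bar\lambda\chi_*.\end{aligned}$$
This proves (8). ∎

The next lemma bounds the violations when co-coerciveness holds at perturbed points.

**Lemma A.2.** *In Lemma A.1, suppose that vectors $\zeta^0,\dots,\zeta^K$ satisfy*
$$\langle\Delta R^k,\Delta v^k+\Delta\zeta^k\rangle\ge\|\Delta R^k\|^2,\qquad\langle R^K,v^K+\zeta^K-z^*\rangle\ge\|R^K\|^2.$$
*Then $\chi_k\le-\|\Delta R^k\|^2+2\|\Delta R^k\|\|\Delta\zeta^k\|\le\|\Delta\zeta^k\|^2$ and $\chi_*\le\|\zeta^K\|^2$.*

*Proof.* The hypotheses give $\chi_k\le-\|\Delta R^k\|^2+2\langle\Delta R^k,\Delta\zeta^k\rangle$ and $\chi_*\le-\|R^K\|^2+2\langle R^K,\zeta^K\rangle$. Apply the Cauchy–Schwarz inequality and complete the squares. ∎

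We now define the hard instances. Let $u_1,\dots,u_m$ be orthonormal, and let $q\in(0,1)$, $r>0$ and $h:=D/\sqrt m$. For $1\le n\le m+1$, put
$$\phi_n(x):=Lr\max\Big\{0,\ \max_{i<n}q^i\big(h-\langle u_i,x\rangle\big)\Big\},\qquad f_n(z):=\min_x\Big\{\phi_n(x)+\frac L2\|x-z\|^2\Big\}. \tag{9}$$
Write $\phi:=\phi_{m+1}$ and $f:=f_{m+1}$. The function $f$ is nonnegative and vanishes at $h\sum_iu_i$, a point of norm $D$. Define also
$$C_n:=\big\{z:\ \langle u_i,z\rangle\ge h(1-q^{n-i})-5r\ \text{ for all } i<n\big\},$$
so that $\mathbb Z=C_1\supseteq C_2\supseteq\dots\supseteq C_{m+1}$.

**Lemma A.3.** *The following hold for every $z$.*

1. *The minimum defining $f_n(z)$ is attained in $B(z,r)$.*
2. *If the minimizer $x$ defining $f(z)$ has $\phi(x)>0$, then $\|\nabla f(z)\|\ge Lrq^m/\sqrt m$.*
3. *If $z\notin C_n$ and $|\langle u_j,z\rangle|\le r$ for all $j\ge n$, then $f=f_n$ on $B(z,r)$.*

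*Proof.* Part 1 holds because $L(z-x)\in\partial\phi_n(x)$ and $\phi_n$ is $Lr$-Lipschitz.

In part 2, $\nabla f(z)\in\partial\phi(x)$ is a convex combination of the orthogonal vectors $-Lrq^iu_i$. There are $m$ of them, and each has norm at least $Lrq^m$.

For part 3, let $i<n$ index a constraint of $C_n$ that $z$ violates. For $x\in B(z,2r)$ and $j\ge n$,
$$q^i(h-\langle u_i,x\rangle)>q^nh+3rq^i\ge q^n(h+3r)\ge q^j(h-\langle u_j,x\rangle).$$
Thus $\phi=\phi_n$ on $B(z,2r)$, and part 1 gives the claim. ∎

The last lemma produces the constant $1/\sqrt2$.

**Lemma A.4.** *Let $X^n\in C_n$ for $1\le n\le m+1$, and suppose that $\langle u_n,X^n\rangle\le r$ for $n\le m$. Then*
$$\sum_{n=1}^m\|X^{n+1}-X^n\|\ge\sqrt{\frac{1-q}{1+q}}\,\Big(hm-\frac{hq^2}{1-q^2}-12rm\Big).$$

*Proof.* Write $X_i^n:=\langle u_i,X^n\rangle$. The vector $\sqrt{1-q^2}\sum_{i\le n}q^{n-i}u_i$ has norm at most one. Take its inner product with $X^{n+1}-X^n$ and sum over $n$. This shows that the left side is at least $\sqrt{1-q^2}\sum_{i=1}^mS_i$, where
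$$S_i:=\sum_{n=i}^mq^{n-i}(X_i^{n+1}-X_i^n)=-X_i^i+\sum_{n=i+1}^m(1-q)q^{n-i-1}X_i^n+q^{m-i}X_i^{m+1}.$$
The coefficients of $X_i^n$ for $n>i$ are positive and sum to one. Moreover, $X_i^i\le r$, and $X_i^n\ge h(1-q^{n-i})-5r$ for $n>i$. Hence $S_i$ is at least its value at $X_i^n=h(1-q^{n-i})$, less $6r$:
$$S_i\ge h(1-q)\sum_{n=i}^mq^{2(n-i)}-6r\ge\frac{h\big(1-q^{2(m-i+1)}\big)-12r}{1+q}.$$
Summing over $i$ completes the proof. ∎

## Appendix B Proofs of Main Results

### B.1 Proof of Proposition 3.1

Identify $\mathbb R^2$ with $\mathbb C$. For $\omega\in(0,\pi/2)$, let $\tau:=e^{\mathrm i\omega}\cos\omega$ and $G(z):=L(1-\tau)(z-z^*)$, where $|z^*|=D$. Since $\operatorname{Re}(1-\tau)=|1-\tau|^2=\sin^2\omega$, the mapping $G$ is $\frac1L$-co-coercive.

For part 1, take $\sin\omega=2/\kappa$. Then $|G(z^k)|=2\epsilon\cos^k\omega$, so an $\epsilon$-solution $z^K$ has $\cos^K\omega\le\frac12$. Consequently,
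$$\mathrm{Len}_K=D\sin\omega\,\frac{1-\cos^K\omega}{1-\cos\omega}\ge\frac{D(1+\cos\omega)}{2\sin\omega}\ge\frac{D\kappa}4.$$

For part 2, take $n:=\lfloor\sqrt{\kappa/3}\rfloor$ and $\sin\omega=1/n$. By induction, $z^k-z^*=-\frac{z^*}{k+1}\sum_{j=0}^k\tau^j$. The ratio $(1-|\tau|^j)/j$ decreases in $j$. Hence, for $k<n^2$,
$$|G(z^k)|\ge LD\,\frac{1-|\tau|^{k+1}}{k+1}\ge LD\,\frac{1-e^{-1/2}}{n^2}>\epsilon.$$
At least $n^2$ steps are therefore taken. Their sizes satisfy
$$|\Delta z^k|=\frac D{k+1}\Big|\tau^k-\frac1k\sum_{j<k}\tau^j\Big|\ge\frac D{k+1}\Big(1-\frac k{n^2}-\frac{2n}k\Big).$$
Summing over $n\le k\le n^2$ gives at least $D(\ln n-4)$. ∎

### B.2 Proof of Theorem 3.1

Apply Lemma A.1 with $v^k=z^k$ and $R^k=2G(z^k)/L$. Co-coerciveness and $G(z^*)=0$ give $\chi_k\le0$ and $\chi_*\le0$. Hence
$$\sum_{k=1}^Kw_k\|\Delta z^k\|^2+\|(1+\lambda_K)R^K+z^*\|^2\le D^2.$$
The second term gives $(1+\lambda_K)\|R^K\|\le2D$, which is the residual bound. The first term and the Cauchy–Schwarz inequality give $\mathrm{Len}_K^2\le D^2\sum_k1/w_k=D^2H_K$. ∎

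### B.3 Proof of Corollary 3.2

The increments are increasing and lie in $(0,1)$. Thus $K$ is finite, $\lambda_K\le\kappa$, and $z^K$ is an $\epsilon$-solution by Theorem 3.1. Since $\lambda\le1+\lambda_{k-1}$ on $[\lambda_{k-1},\lambda_k]$,
$$S:=\sum_{k=1}^K\frac{s_k}{\sqrt{1+\lambda_{k-1}}}\le\int_0^{\lambda_K}\frac{\mathrm d\lambda}{\sqrt\lambda}\le2\sqrt\kappa.$$
Summing the identities $1=s_k+\delta\sqrt\kappa\,s_k/\sqrt{1+\lambda_{k-1}}$ gives $K=\lambda_K+\delta\sqrt\kappa\,S\le(1+2\delta)\kappa$.

Finally, $1/(1-s_k)=1+\sqrt{1+\lambda_{k-1}}/(\delta\sqrt\kappa)$. By (3) and $1+2\lambda_k\ge1+\lambda_{k-1}$,
$$H_K\le\frac12\ln(1+2\kappa)+\frac S{\delta\sqrt\kappa}\le\frac12\ln(1+2\kappa)+\frac2\delta.\qquad∎$$

### B.4 Proof of Theorem 4.1

In (9), take
$$m=\Lambda^2,\qquad q=e^{-1/\Lambda},\qquad h=D/\Lambda,\qquad r=D/\Lambda^2.$$
Let $(u_1,\dots,u_m)$ be a uniformly random orthonormal frame, independent of the seed.

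*Step 1: an accurate point lies in $C_{m+1}$.* Let $x$ be the minimizer defining $f(z)$. If $\|\nabla f(z)\|\le\epsilon$, then $\phi(x)=0$ by Lemma A.3(2), because $Lrq^m/\sqrt m=LDe^{-\Lambda}\Lambda^{-3}>\epsilon$. If $f(z)\le\epsilon D$, then $\phi(x)\le\epsilon D<Lr^2q^m$. In both cases $\langle u_i,x\rangle\ge h-r$ for all $i$. Hence $\langle u_i,z\rangle\ge h-2r$ for all $i$, and $z\in C_{m+1}$.

*Step 2: short paths miss the hidden directions.* For each $n\le m$, run the algorithm on $f_n$ with the same seed. Let $P_n$ be the maximal initial segment of this run, possibly infinite, whose length is at most $D\sqrt\Lambda$. It is determined by the seed and $u_1,\dots,u_{n-1}$.

Conditionally on these data, each $u_j$ with $j\ge n$ is uniform on the unit sphere of a subspace of dimension at least $\Lambda^{15}$. Thus $\mathbb E|\langle u_j,w\rangle|\le\Lambda^{-15/2}\|w\|$ for every step $w$ of $P_n$. Since $P_n$ starts at $0$, summing over its steps gives
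$$\mathbb E\sup_{z\in P_n}|\langle u_j,z\rangle|\le D\Lambda^{-7}=r\Lambda^{-5}.$$
There are at most $\Lambda^4$ pairs $(n,j)$. By Markov's inequality, with probability at least $1-1/\Lambda$,
$$|\langle u_j,z\rangle|\le r\qquad\text{for all } 1\le n\le j\le m\text{ and } z\in P_n. \tag{10}$$

*Step 3: a short successful run visits the sets $C_n$ in turn.* Assume (10). Suppose that the run on $f$ stops at an accurate point with length at most $D\sqrt\Lambda$. Let $k_n$ be the first index with $z^{k_n}\in C_n$. By Step 1 and nestedness, these indices exist and $k_1\le\dots\le k_{m+1}$.

Fix $n\le m$. We claim that the runs on $f$ and $f_n$ have the same points up to index $k_n$. They start at the same point. Suppose that they agree up to an index $k<k_n$. Then $z^0,\dots,z^k$ belong to $P_n$ and lie outside $C_n$. By (10) and Lemma A.3(3), the replies at these points agree, so the next points agree too. This proves the claim.

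In particular $z^{k_n}\in P_n$, and so $\langle u_n,z^{k_n}\rangle\le r$.

*Step 4: the length of these visits.* Lemma A.4 applies to $X^n:=z^{k_n}$. We have $hm=D\Lambda$, $rm=D$ and $q^2/(1-q^2)\le\Lambda/2$. Also,
$$\frac{1-q}{1+q}=\tanh\frac1{2\Lambda}\ge\frac1{2\Lambda}\Big(1-\frac1{12\Lambda^2}\Big).$$
By the triangle inequality,
$$\mathrm{Len}_K\ge D\sqrt{\frac\Lambda2}\Big(1-\frac1{12\Lambda^2}\Big)\Big(1-\frac{25}{2\Lambda}\Big)\ge D\sqrt{\frac\Lambda2}\Big(1-\frac{13}\Lambda\Big).$$
The event in the theorem can therefore occur only when (10) fails. Its probability over the frame and the seed is at most $1/\Lambda$. By Fubini's theorem, the same bound holds for some fixed frame. ∎

### B.5 Proof of Corollary 4.2

For the upper bound, restart the method of Corollary 3.2 repeatedly, with $\delta=1$ and $\kappa=Q\ln Q$. Its weights depend only on $\kappa$. Since $\mu\|z-z^*\|\le\|G(z)\|$, each run divides the distance to $z^*$ by at least $\ln Q$. The total length is thus at most
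$$\frac{D\sqrt{\frac12\ln(Q\ln Q)+3}}{1-1/\ln Q}=D\sqrt{\tfrac12\ln Q}+o(D),$$
and the iterates converge to $z^*$.

For the lower bound, take $f$ as in B.4, with $L-\mu$ in place of $L$ and with $\epsilon=2\mu D$. Then $\kappa=(Q-1)/2$. The function $f+\frac\mu2\|\cdot\|^2$ is $L$-smooth and $\mu$-strongly convex, and its oracle can be simulated from that of $f$.

Comparison with the point $h\sum_iu_i$ shows that its minimizer $z_\mu$ has norm at most $D$. Hence $\|\nabla f(z_\mu)\|=\mu\|z_\mu\|<\epsilon$. Any sequence converging to $z_\mu$ therefore reaches an $\epsilon$-solution for $\nabla f$. Stop it there and apply Theorem 4.1 as in Corollary 4.1. ∎

### B.6 Proof of Proposition 4.1

For the upper bound we use the following result [14, Lemma 1.1 and Corollary 5.3]. Given nested convex bodies $\Omega_k\subseteq B(0,2D)$ in $\mathbb R^d$, one at a time, one can deterministically choose $z^k\in\Omega_k$ with total movement $O(D\sqrt{d\ln(1+d)})$.

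Start with $\Omega_0=B(0,2D)$. As long as $\|G(z^k)\|>\epsilon$, set
$$\Omega_{k+1}:=\Omega_k\cap\big\{z:\ \langle G(z^k),z^k-z\rangle\ge\|G(z^k)\|^2/(2L)\big\}.$$
By co-coerciveness, $z^*$ is an interior point of every $\Omega_k$. Each move has length at least $\epsilon/(2L)$, so the process stops. Together with Corollary 3.2, this proves the upper bound.

For the lower bound, let $m\le d$ be the largest integer with $8m2^m<\kappa$. Use (9) with $q=\frac12$ and $r=h/8$. We choose the $u_n$ adaptively as signed coordinate vectors.

Let $X^1:=z^0$, and let $X^{n+1}$ be the first point after $X^n$ that lies outside $B(X^n,r)$. When $X^n$ is reached, with $n\le m$, select an unused coordinate in which it has the largest absolute value $M$. Choose the sign of the corresponding vector $u_n$ so that $\langle u_n,X^n\rangle=-M$. Answer with $f_{n+1}$ until $X^{n+1}$ is reached.

Whatever the later choices are, for $x\in B(X^n,2r)$ and $j>n$ we have
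$$q^n(h-\langle u_n,x\rangle)\ge q^n\big(\tfrac34h+M\big)>q^{n+1}\big(\tfrac54h+M\big)\ge q^j(h-\langle u_j,x\rangle).$$
Thus $\phi=\phi_{n+1}>0$ on that ball. By Lemma A.3(1)–(2), the replies on $B(X^n,r)$ are those of $f$, and there $\|\nabla f\|\ge LD/(8m2^m)>\epsilon$. A correct algorithm must therefore reach $X^{m+1}$. It travels at least $mr=D\sqrt m/8$. ∎

### B.7 Proof of Theorem 5.1

Here $\lambda_k=k/a$. Put $R^k:=G(z^k)/L$ and $e^k:=(G(z^k)-\tilde z^k)/L$. Define
$$\zeta^0:=0,\qquad\zeta^{k+1}:=t_{k+1}(\zeta^k+e^k),\qquad v^k:=z^k-\zeta^k.$$
Then $v^{k+1}=t_{k+1}(v^k-R^k)$, and co-coerciveness gives the hypotheses of Lemma A.2.

We first bound $\zeta$. Its recursion can be written as
$$\lambda_k\Delta\zeta^k+\zeta^k=\lambda_ke^{k-1}. \tag{11}$$
Let $Z^2:=\sum_{k=1}^K\|\zeta^k\|^2$ and $Y^2:=\sum_{k=1}^K\lambda_k^2\|e^{k-1}\|^2$, so that $Y\le B_K/(aL)$. Take the inner product of (11) with $2\zeta^k$ and sum over $k$. Using $2\langle\Delta\zeta^k,\zeta^k\rangle\ge\|\zeta^k\|^2-\|\zeta^{k-1}\|^2$ and $\lambda_{k+1}-\lambda_k\le1$, we obtain
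$$(1+\lambda_K)\|\zeta^K\|^2+Z^2\le2YZ.$$
Hence $Z\le2Y$ and $(1+\lambda_K)\|\zeta^K\|^2\le Y^2$. By (11) again, $\sum_k\lambda_k^2\|\Delta\zeta^k\|^2\le(Y+Z)^2\le9Y^2$.

Since $c_k\le k(k+1)/a\le2a\lambda_k^2$, Lemma A.2 bounds the right side of (8) by $D^2+(18a+1)Y^2\le D_K^2$. As in B.2, it follows that
$$(1+\lambda_K)\|R^K\|\le2D_K,\qquad\sum_{k=1}^K\|\Delta v^k\|\le D_K\sqrt{H_K}.$$
Finally, $\sum_k\|\Delta\zeta^k\|\le3Y\big(\sum_k\lambda_k^{-2}\big)^{1/2}\le4B_K/L$. Adding the last two bounds completes the proof. ∎

### B.8 Proof of Theorem 5.2

Put $R^k:=\alpha g^k$ for $k\ge-1$. For $k\ge0$, put $\zeta^k:=\alpha(F(\bar z^k)-F(\hat z^k))$ and $\rho_k:=\|\Delta R^k\|$. From (6),
$$\bar z^k=v^k+\zeta^k-R^k,\qquad\bar z^k-\hat z^k=\zeta^k-\Delta R^k,\qquad\hat z^{k+1}-\bar z^k=\Delta v^{k+1}-\zeta^k. \tag{12}$$
Lipschitz continuity gives $\|\zeta^k\|\le(\|\zeta^k\|+\rho_k)/13$, that is, $\|\zeta^k\|\le\rho_k/12$.

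By the first identity in (12), monotonicity of $E+F$ gives the hypotheses of Lemma A.2. Therefore
$$\chi_k\le-\rho_k^2+\tfrac16\rho_k(\rho_k+\rho_{k-1})\le-\tfrac34\rho_k^2+\tfrac1{12}\rho_{k-1}^2,\qquad\chi_*\le\tfrac1{144}\rho_K^2.$$
Similarly, $\langle R^0,\bar z^0-z^*\rangle\ge0$ gives $\rho_0\le D+\rho_0/12$, so that $\rho_0\le12D/11$.

We have $c_k=k(k+1)/a$ for $k<K$, and $c_K\le K(K+1)/a$. Thus $c_1=2/a$ and $c_{k+1}\le3c_k$. Since $K\ge a$, we also have $1+\lambda_K\le c_K$. Substituting in (8) yields
$$\sum_{k=1}^Kw_k\|\Delta v^k\|^2+\frac12\sum_{k=1}^Kc_k\rho_k^2+\|(1+\lambda_K)R^K+z^*\|^2\le D^2+\frac{\rho_0^2}{6a}\le\Big(1+\frac1{5a}\Big)D^2. \tag{13}$$
It follows that $(1+\lambda_K)\|g^K\|\le13\big(1+\sqrt{6/5}\big)LD\le28LD$.

By (12), the length of the path is at most
$$\frac76\rho_0+\sum_{k=1}^K\Big(\|\Delta v^k\|+\frac76\rho_k\Big),$$
and $\frac76\rho_0\le2D$. Since $1/c_K\le a/K$, we have $\sum_{k=1}^K1/c_k\le a$. By (13) and the Cauchy–Schwarz inequality, the remaining sum is at most
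$$D\sqrt{\Big(1+\frac1{5a}\Big)\Big(H_K+\frac{49}{18}a\Big)}.$$
As $49/18\le3$, this proves the theorem. ∎
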